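\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{R^{NS}_{T}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}

\title{Delayed Feedback in Online Quasar-Convex Optimization:\\ A Short Proof of the Dynamic Regret Bounds}
\author{Claude}
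\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Lara and Vega bounded the dynamic regret of projected online gradient descent with delayed and inexact gradients, for quasar-convex losses that are Lipschitz or weakly smooth. We derive both bounds from one telescoping inequality. It concerns an energy that records the gradients still in transit and does not increase when some of them arrive. The same inequality gives smaller constants and, for weakly smooth losses and maximal delay $d$, allows step-sizes of order $d^{-1}$ instead of $d^{-3/2}$. The printed form of the weakly smooth bound omits a factor $1/\eta$ that appears in its original proof. We restore this factor and show that the bound is false without it.
\end{abstract}

\section{Introduction}

In online optimization \cite{Z}, a player picks points $x_1,\dots,x_T$ in a convex set $\XX\subset\RR^p$ and pays $f_t(x_t)$ in round $t$, without knowing $f_t$ beforehand. When the losses drift, a natural benchmark is a sequence of minimizers $x_t^*$ of $f_t$ on $\XX$. One then seeks to bound the \emph{non-stationary} (or \emph{dynamic}) \emph{regret} in terms of the \emph{path variation}, where
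\[
\Reg=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad V_T=\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|.
\]

Lara and Vega \cite[Theorem 4.2]{LV} obtained such bounds when the losses are only quasar-convex, the gradients contain errors, and the feedback arrives late and in any order. Their proof shifts each term of the regret to the round in which its gradient arrives, and extends the algorithm past round $T$ so that every gradient does arrive. It then estimates how far the iterate and the minimizer have travelled during each delay. These estimates involve double and triple sums and a case distinction on the first arrival time, and they are carried out separately for Lipschitz and for weakly smooth losses.

In this paper, we account for each gradient in the round in which it is \emph{queried}, by adding two terms to the usual potential $\|x_t-x_t^*\|^2/(2\eta)$. An arrival then costs nothing (Lemma \ref{L:arrival}), while the gradient error and the motion of the minimizer act as a single perturbation. The proof compares consecutive rounds only and stops at round $T$. Its only tools are the Cauchy--Schwarz inequality and the non-expansiveness of the projection.

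Section \ref{sec:sa} reviews the earlier arguments and the ideas that we borrow. Section \ref{sec:pre} contains the definitions and the lemma. Section \ref{sec:main} proves the theorem and a sharper corollary. Section \ref{sec:ex} shows why one constant in the printed statement has to be corrected, and Section \ref{sec:con} concludes.

\section{State of the Art and Related Work}\label{sec:sa}

Without delay, dynamic regret bounds obtained by telescoping squared distances go back to Zinkevich \cite{Z}. For smooth convex losses whose gradients vanish at the minimizers, Yang et al.\ \cite{YZJY} absorbed the squared gradient norms and obtained regret $\mathcal{O}(1+V_T)$. Pun and Shames \cite{PS} treated quasar-convex losses. We use both of these standard devices.

The delayed method considered here was analyzed by Quanrud and Khashabi \cite{QK} for convex losses, and by Wan, Tu and Zhang \cite{WTZ} for strongly convex ones. The proof in \cite{LV} builds on the latter. We know of no other proof of \cite[Theorem 4.2]{LV}, but there are more economical analyses of neighboring problems. Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS} and Ryabchenko, Attias and Roy \cite{RAR} sort the feedback by arrival time and split the stationary regret into an undelayed regret and a drift. Wan et al.\ \cite[Theorem 1 and Lemma 1]{WYMSZ} bound the dynamic regret of a variant that projects after each single gradient, which requires a further estimate for the drift of the comparators. Qiu et al.\ \cite[Lemma 5.1]{QJEZ} reduce delayed dynamic regret to an undelayed problem in which moving has a cost proportional to the number of missing gradients. A similar cost appears in \eqref{eq:perturb} below. These arguments concern Lipschitz convex losses and have two stages: a decomposition, and then estimates for its parts (see Table \ref{tab}).

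The idea closest to ours is the \emph{virtual iterate} of unconstrained asynchronous optimization \cite{Ma,MBEW}, the point that would be reached if all outstanding gradients were applied at once. Our energy modifies the squared distance from this point to the minimizer so that it tolerates projections (Remark \ref{R:virtual}). We have not seen this modification elsewhere, although other Lyapunov functions with terms for pending gradients are in use, for instance in \cite{ASGD}. Products of a gradient with the outstanding ones, as in \eqref{eq:query}, occur in the bounds of McMahan and Streeter \cite{MS} and, for dual averaging, of Hsieh et al.\ \cite{HIMM}. Finally, we close the weakly smooth case with a quadratic inequality, as in \cite{LV}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|p{4cm}|l|p{5.3cm}|}
\hline
\textbf{Work} & \textbf{Losses} & \textbf{Regret} & \textbf{Treatment of the delay}\\ \hline
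\cite{JGS,RAR} & Convex, Lipschitz & Stationary & Reordering; drift of the iterates\\ \hline
\cite{WYMSZ} & Convex, Lipschitz & Dynamic & Reordering; extra rounds; two drifts\\ \hline
\cite{QJEZ} & Convex, Lipschitz & Dynamic & Reduction to movement costs\\ \hline
\cite{LV} & Quasar-convex, Lipschitz or weakly smooth & Dynamic & Regrouping by arrival; extra rounds; two drifts for each class of losses\\ \hline
This paper & As in \cite{LV} & Dynamic & One energy, one round at a time\\ \hline
\end{tabular}
\caption{Arguments for online gradient methods with arbitrary delays.}\label{tab}
\end{table}

\section{Preliminaries}\label{sec:pre}

We write $[T]=\{1,\dots,T\}$. The set $\XX\subset\RR^p$ is nonempty, closed and convex. The Euclidean projection $P_\XX$ is non-expansive and fixes the points of $\XX$.

\begin{definition}[see \cite{HSS,LV}]
Let $f\colon\RR^p\to\RR$ be continuously differentiable, let $x^*$ minimize $f$ on $\XX$, and let $\kappa\in\,]0,1]$ and $\Gamma>0$. With respect to $x^*$, the function $f$ is \emph{$\kappa$-quasar-convex} on $\XX$ if
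\[
\kappa\big(f(x)-f(x^*)\big)\le\scal{\nabla f(x)}{x-x^*},\quad\forall\,x\in\XX,
\]
and \emph{$\Gamma$-weakly smooth} on $\XX$ if
\[
\|\nabla f(x)\|^2\le\Gamma\big(f(x)-f(x^*)\big),\quad\forall\,x\in\XX.
\]
\end{definition}

Fix $\eta>0$ and vectors $g_1,\dots,g_T\in\RR^p$. For $A\subset[T]$, put $g(A)=\sum_{k\in A}g_k$ and $w(A)=\sum_{k\in A}\|g_k\|$. For $e\in\RR^p$, define the \emph{energy}
\begin{equation}\label{eq:energy}
E(e,A)=\frac{1}{2\eta}\|e\|^2-\scal{g(A)}{e}+\frac{\eta}{2}\,w(A)^2 .
\end{equation}
Since $w(A)\ge\|g(A)\|$, we have $E(e,A)\ge\frac1{2\eta}\|e-\eta g(A)\|^2\ge0$.

\begin{lemma}\label{L:arrival}
Let $A,F\subset[T]$ be disjoint, let $x,u\in\XX$, and let $y=P_\XX(x-\eta g(F))$. Then
\[
E(y-u,A)\le E(x-u,A\cup F).
\]
\end{lemma}

\begin{proof}
Non-expansiveness gives $\|y-u\|\le\|x-u-\eta g(F)\|$ and $\|y-x\|\le\eta w(F)$. Hence
\begin{align*}
\tfrac1{2\eta}\|y-u\|^2&\le\tfrac1{2\eta}\|x-u\|^2-\scal{g(F)}{x-u}+\tfrac\eta2 w(F)^2,\\
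-\scal{g(A)}{y-u}&\le-\scal{g(A)}{x-u}+\eta\,w(A)w(F).
\end{align*}
Sum the two lines and add $\frac\eta2w(A)^2$ to both sides.
\end{proof}

\begin{remark}\label{R:virtual}
Without constraints, applying the gradients in $F$ leaves the virtual iterate unchanged: $y-\eta g(A)=x-\eta g(A\cup F)$. A projection can move it away from $u$, because it may suppress one of two gradients that would have cancelled. Using $w(A)^2$ in place of $\|g(A)\|^2$ in \eqref{eq:energy} means that we never rely on such a cancellation.
\end{remark}

\section{Main Results}\label{sec:main}

The feedback for round $t$ is $r_t=\nabla f_t(x_t)+m_t$, where the error satisfies $\|m_t\|\le\delta_t$. It has an integer delay $d_t\ge1$ and reaches the player at the end of round $t+d_t-1$. We set
\[
\FF_t=\{k\in[T]\mid k+d_k-1=t\},\qquad d=\max_{t\in[T]}d_t,\qquad \Delta_T=\sum_{t=1}^T\delta_t,\qquad\Lambda_T=\sum_{t=1}^T\delta_t^2 .
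\]
The method is Algorithm \ref{alg}. An empty sum is zero, so $x_{t+1}=x_t$ when nothing arrives.

\begin{algorithm}[ht]
\caption{Delayed online gradient descent (DOGD) with constant step-size}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_1\in\XX$ and $\eta>0$
\For{$t=1,\dots,T$}
\State Play $x_t$, query $r_t$, and receive $r_k$ for $k\in\FF_t$
\State $x_{t+1}=P_\XX\big(x_t-\eta\sum_{k\in\FF_t}r_k\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Non-Stationary Regret of DOGD for Quasar-Convex Losses}

\begin{assumption}\leavevmode
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item\label{B1} $\|x\|\le R$ for all $x\in\XX$.
\item\label{B2} Every $f_t$ is $\kappa$-quasar-convex on $\XX$ with respect to $x_t^*$.
\item\label{B3} Every $f_t$ is $L$-Lipschitz on $\XX$.
\item\label{B4} Every $f_t$ is $\Gamma$-weakly smooth on $\XX$ with respect to $x_t^*$.
\end{enumerate}
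\end{assumption}

As in \cite{LV}, we use \ref{B3} in the form $\|\nabla f_t\|\le L$ on $\XX$.\footnote{If $\XX$ has empty interior, this bound holds for the component of $\nabla f_t$ parallel to the affine hull of $\XX$. Replacing $\nabla f_t$ by that component affects neither the iterates nor \ref{B2}.}
The next statement is \cite[Theorem 4.2]{LV} with one correction: the first term of $c$ is printed there without $\eta$ in the denominator. The proof in \cite{LV} yields the form given here, and Example \ref{ex} refutes the printed one.

\begin{theorem}\label{theo}
Suppose that \ref{B1} and \ref{B2} hold, and let $x_t$ be generated by Algorithm \ref{alg}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under \ref{B3}, for every $\eta>0$,
\begin{equation}\label{eq:R1}
\Reg\le\frac{2R^2}{\eta\kappa}+\frac{3R+\eta L(d-1)}{\eta\kappa}V_T+\frac{(5d-4)L^2}{2\kappa}\eta T+\frac{\eta d}{2\kappa}\Lambda_T+\frac{2R+(3d-2)\eta L}{\kappa}\Delta_T .
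\end{equation}
\item Under \ref{B4}, let $\alpha=\big(d+4\sqrt d\,(d-1)\big)\Gamma/(2\kappa)$. For every $0<\eta<1/\alpha$,
\begin{equation}\label{eq:R2}
\Reg\le\frac{b^2+2ac+b\sqrt{b^2+4ac}}{2a^2},
\end{equation}
where $a=1-\alpha\eta$ and
\begin{align*}
b&=\frac{\sqrt{2R(d-1)\Gamma V_T}}{\kappa}+\frac{\big(\sqrt{2d}\,(d-1)+d\big)\eta}{\kappa}\sqrt{\Gamma\Lambda_T},\\
c&=\frac{2R^2+3RV_T}{\eta\kappa}+\frac{\eta d}{2\kappa}\Lambda_T+\frac{2R}{\kappa}\Delta_T .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g_t=\nabla f_t(x_t)$ and $e_t=x_t-x_t^*$, with $x_{T+1}^*=x_T^*$. For $t\in[T+1]$, the gradients still awaited at the start of round $t$ are indexed by $\PP_t=\{k\in[T]\mid k<t<k+d_k\}$. Put
\[
E_t=E(e_t,\PP_t),\quad w_t=w(\PP_t),\quad v_t=\|x_{t+1}^*-x_t^*\|,\quad n_t=\sum_{k\in\FF_t}\delta_k,\quad S=\sum_{t=1}^T\|g_t\|^2 .
\]
Each $\PP_t$ has at most $d-1$ elements, and each $k$ lies in at most $d-1$ of these sets. The sets $\FF_t$ are disjoint and have at most $d$ elements. Therefore $\sum_{t=1}^T n_t\le\Delta_T$ and, by Cauchy--Schwarz,
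\begin{equation}\label{eq:count}
\sum_{t=1}^{T+1}w_t^2\le(d-1)^2S,\qquad\sum_{t=1}^Tn_t^2\le d\Lambda_T .
\end{equation}

Fix $t\in[T]$ and let $z=P_\XX(x_t-\eta g(\FF_t))-x_t^*$, which is what $e_{t+1}$ would be with exact gradients and a fixed minimizer. Since $\PP_t\cup\{t\}$ is the disjoint union of $\PP_{t+1}$ and $\FF_t$, Lemma \ref{L:arrival} gives
\begin{equation}\label{eq:query}
E(z,\PP_{t+1})\le E(e_t,\PP_t\cup\{t\})=E_t-\scal{g_t}{e_t}+\frac\eta2\|g_t\|^2+\eta w_t\|g_t\| .
\end{equation}
Both $z$ and $e_{t+1}$ have norm at most $2R$, and $\|e_{t+1}-z\|\le v_t+\eta n_t$ by non-expansiveness. Thus
\begin{equation}\label{eq:perturb}
E_{t+1}-E(z,\PP_{t+1})=\scal{\frac{e_{t+1}+z}{2\eta}-g(\PP_{t+1})}{e_{t+1}-z}\le\Big(\frac{2R}{\eta}+w_{t+1}\Big)(v_t+\eta n_t).
\end{equation}
Add \eqref{eq:query} and \eqref{eq:perturb} and sum over $t\in[T]$. The energies telescope, with $E_{T+1}\ge0$ and $E_1=\|e_1\|^2/(2\eta)\le2R^2/\eta$. Moreover, $\sum_t w_t\|g_t\|\le(d-1)S$ by \eqref{eq:count} and Cauchy--Schwarz. With \ref{B2}, this yields
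\begin{equation}\label{eq:master}
\kappa\Reg\le\sum_{t=1}^T\scal{g_t}{e_t}\le\frac{2R^2}{\eta}+\Big(d-\frac12\Big)\eta S+\sum_{t=1}^T\Big(\frac{2R}{\eta}+w_{t+1}\Big)(v_t+\eta n_t).
\end{equation}

\noindent(i) \textbf{Lipschitz losses.} Here $S\le L^2T$ and $w_{t+1}\le(d-1)L$, so \eqref{eq:master} gives
\begin{equation}\label{eq:sharp}
\kappa\Reg\le\frac{2R^2}{\eta}+\Big(d-\frac12\Big)\eta L^2T+\Big(\frac{2R}{\eta}+(d-1)L\Big)(V_T+\eta\Delta_T).
\end{equation}
This implies \eqref{eq:R1} term by term, because $2d-1\le5d-4$ and $d-1\le3d-2$.

\medskip
\noindent(ii) \textbf{Weakly smooth losses.} By \ref{B4} and \ref{B2},
\[
\|g_t\|^2\le\Gamma\big(f_t(x_t)-f_t(x_t^*)\big)\le\frac{2R\Gamma}{\kappa}\|g_t\|,
\]
and therefore
\begin{equation}\label{eq:self}
S\le\Gamma\Reg\qquad\text{and}\qquad w_{t+1}\le\frac{2(d-1)R\Gamma}{\kappa}.
\end{equation}
By the definition of $\alpha$, it follows that $(d-\frac12)S\le\kappa\alpha\Reg$ and $w_{t+1}\le\alpha R\le R/\eta$. Also, $\sum_tw_{t+1}n_t\le(d-1)\sqrt{d\Lambda_TS}$ by \eqref{eq:count} and Cauchy--Schwarz. Inserting these bounds in \eqref{eq:master} and dividing by $\kappa$, we get
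\[
a\Reg\le\frac{2R^2+3RV_T}{\eta\kappa}+\frac{2R}{\kappa}\Delta_T+\frac{\eta(d-1)\sqrt{d\Gamma\Lambda_T}}{\kappa}\sqrt{\Reg}\le c+b\sqrt{\Reg}.
\]
Hence $\sqrt{\Reg}\le\big(b+\sqrt{b^2+4ac}\,\big)/(2a)$, and squaring gives \eqref{eq:R2}.
\end{proof}

\subsection{Extension to Larger Step-Sizes}

Inequality \eqref{eq:master} remains useful beyond the range of Theorem \ref{theo}(ii).

\begin{corollary}\label{cor}
Suppose that \ref{B1}, \ref{B2} and \ref{B4} hold, and let $0<\eta<\frac{2\kappa}{(2d-1)\Gamma}$. Then
\[
\Reg\le\frac{2R^2+4R(V_T+\eta\Delta_T)}{\eta\big(\kappa-(d-\frac12)\eta\Gamma\big)} .
\]
In particular, the choice $\eta=\frac{\kappa}{(2d-1)\Gamma}$ gives
\[
\Reg\le\frac{4(2d-1)\Gamma R\,(R+2V_T)}{\kappa^2}+\frac{8R}{\kappa}\Delta_T .
\]
\end{corollary}

\begin{proof}
Both \eqref{eq:master} and \eqref{eq:self} hold for every $\eta>0$. Since $(d-1)\eta\Gamma\le\kappa$, the bounds \eqref{eq:self} give $w_{t+1}\le2R/\eta$ and $S\le\Gamma\Reg$. Substitute these in \eqref{eq:master} and rearrange.
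\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The right-hand side of \eqref{eq:R2} is at least $c\ge\alpha(2R^2+3RV_T)/\kappa$, which grows like $d^{3/2}$, whatever admissible step-size is used. Corollary \ref{cor} provides the linear dependence on $d$ announced in \cite[Table 2]{LV}.
\item Neither \eqref{eq:sharp} nor Corollary \ref{cor} contains $\Lambda_T$. In both, the only effect of the errors is to replace $V_T$ by $V_T+\eta\Delta_T$.
\end{enumerate}
\end{remark}

\section{An Example}\label{sec:ex}

In \cite[Theorem 4.2(ii)]{LV}, the constant $c$ is printed as
\[
c'=\frac{2R^2+3RV_T}{\kappa}+\frac{\eta d}{2\kappa}\Lambda_T+\frac{2R}{\kappa}\Delta_T .
\]
For $\eta\ge1$ we have $c\le c'$, so the printed bound follows from Theorem \ref{theo}. For $\eta<1$ it can fail, even without delay or noise.

\begin{example}\label{ex}
Take $\XX=[-1,1]$, $f_t(x)=x^2/2$, $d=1$, $m_t=0$, $\delta_t=0$, $x_1=1$ and $\eta=1/10$. Then \ref{B1}, \ref{B2} and \ref{B4} hold with $R=\kappa=1$ and $\Gamma=2$, and we have $V_T=0$, $\alpha=1$, $a=9/10$, $b=0$ and $c'=2$. With $c'$ in place of $c$, inequality \eqref{eq:R2} would read $\Reg\le20/9$. However, $x_t=0.9^{\,t-1}$, so for $T=20$,
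\[
\Reg=\frac{1-0.81^{20}}{0.38}>2.5>\frac{20}{9}.
\]
By continuity, the failure persists for small positive error bounds $\delta_t$.
\end{example}

\section{Conclusions and Future Work}\label{sec:con}

With the energy \eqref{eq:energy} in place of the squared distance to the minimizer, the classical telescoping proof for online gradient descent covers arbitrary delays and inexact gradients. Both regret bounds of \cite{LV} follow from the resulting inequality \eqref{eq:master}. The argument uses a constant step-size and the Euclidean geometry, and it would be interesting to find equally simple energies for adaptive step-sizes and for mirror descent.

\end{document}
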